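# Provably Identifying Causal Features from One Environment under Arbitrary Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Invariant learning seeks a predictor that uses only the direct causes of the label. TIVA (Tan et al., 2023) proposed to replace environment annotations by variables that are independent of the label. Its analysis assumes that the causal variables are already separated, and its key lemma fails for learned features. We prove that label-independent variables identify the direct causes from one environment, with an unknown latent graph, nonparametric mechanisms and arbitrary injective measurable mixing. The functions of the direct causes are exactly the features that are uncorrelated, given the label, with every label-independent partition. This requires a graphical condition, which cannot be dropped, and a completeness condition. For a real-valued label, completeness holds almost surely after an arbitrarily small random perturbation of any sufficiently smooth model with densities bounded above and below. A closed-form transformation of an ordinary predictor's outputs then converges to the causal predictor at a polynomial rate. With $k$ classes, exact identification is impossible in general, but the same method has an error that decays polynomially in $k$.

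## 1. Introduction

A predictor trained by empirical risk minimization (ERM) uses the effects of the label $Y$ as readily as its direct causes $X_v$. It can therefore fail when the mechanisms of those effects change. Invariant learning removes the effects by comparing environments (Peters et al., 2016; Arjovsky et al., 2019). Without environment annotations or further assumptions, this is impossible (Lin et al., 2022).

Tan et al. (2023) suggested learning a variable $u(X)$ that is independent of $Y$ and using it as the environment. They apply this idea to entangled inputs such as images, but analyze it only when $u$ selects causal variables.

The gap matters. Take $Y=X_v+\varepsilon$ and $X_s=Y+\varepsilon'$, with $X_v,\varepsilon,\varepsilon'$ independent standard normal. This model is faithful, and $2X_v-X_s$ is independent of $Y$. Yet it depends on $Y$ given $X_v$, so using it as an environment would reject the true cause.

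*Can label-independent variables reveal the direct causes when the causal variables are themselves unknown?* We show that they can. A label with many values typically rules out all such cancellations, simultaneously for every measurable $u$. The label-independent variables that remain determine $X_v$.

Our contributions are the following.

- **Identifiability.** We characterize the functions of $X_v$ using only the law of $(X,Y)$, under arbitrary injective mixing (Theorem 1). The result extends to hidden environment variables with observed proxies (Corollary 1).
- **Typicality.** We prove that the required completeness holds, with polynomial stability, in a smoothed model. One scalar label suffices for any number of latent variables (Theorem 2).
- **Learning.** We convert ERM outputs into the causal predictor with two matrix inversions. The mixing map and input dimension affect the guarantee only through the ERM error (Theorem 3).

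Section 2 discusses earlier work. Section 3 presents the criterion, its analysis and the algorithm. Section 4 gives examples and impossibility results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Related Work

With several environments, direct causes can be selected from observed variables, even nonparametrically (Peters et al., 2016; Gu et al., 2024). Montagna and Locatello (2026) recover a graph on observed variables from two auxiliary environments. For entangled inputs, Lu et al. (2022) use the label and the environment as auxiliary variables in an exponential-family model, building on Khemakhem et al. (2020). Ng et al. (2025) recover a whole latent graph under diffeomorphic mixing, with additive or heteroscedastic noise and a number of environments that grows with the graph. We recover only the direct causes, as a block, but need neither a second environment, a noise model nor continuity of the mixing.

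Methods that infer environments rely on inductive biases about spurious features (Creager et al., 2021; Pezeshki et al., 2024) or on expert-chosen auxiliary variables (Lin et al., 2022). Bodik and Chavez-Demoulin (2023) identify direct causes from one environment, with observed variables and a restricted mechanism for $Y$. The idea of using label-independent variables is due to Tan et al. (2023).

Our criterion has a classical origin. If $Y$ is viewed as a parameter, label-independent variables are ancillary statistics. The criterion is then the Lehmann–Scheffé–Rao characterization of minimum variance unbiased estimators, whose $\sigma$-algebra was studied by Bahadur (1957); see also Pinelis (2015). Theorem 1(a) is an argument in the style of Basu (1955). To our knowledge, the identification of this algebra with the direct causes is new.

Typicality is known for faithfulness among the nodes of a graph (Boeken et al., 2024) and for completeness of instruments (Andrews, 2017). Theorem 2 covers all functions of the nodes, respects the graph's factorization, and is quantitative. It uses smoothed analysis (Spielman and Teng, 2004) and the small-ball method (Koltchinskii and Mendelson, 2015).

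## 3. Method

### 3.1. Preliminaries

Latent variables $W\in[0,1]^d$ and a label $Y$ follow a structural causal model (SCM) on an unknown directed acyclic graph. Each $W_j$ has a reference probability $\mu_j$ that is not a point mass, so continuous and discrete nodes are both allowed. The label has a reference probability $\nu$.

We write $X_v$ for the parents of $Y$, $X_s$ for its descendants, $X_z$ for the remaining nodes, and $C$ for its set of children. We observe
$$X=q(X_v,X_s,X_z),$$
where $q$ is an unknown Borel map into a Euclidean space, injective outside a null set. Functions of $X$ and functions of $W$ are thus the same objects. We identify functions that agree almost surely.

**Assumption 1.** Each node, including $Y$, has a conditional density given its parents, relative to its reference probability, with values in $[1/L,L]$.

The ERM target and the causal predictor are, respectively,
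$$m_y(X)=p(y\mid X),\qquad f_y(X)=p(y\mid X_v)=\mathbb E[m_y\mid X_v].$$
Both are bounded by $B=L^{2(d+1)}$.

### 3.2. Learning Invariance from All Label-Independent Partitions

A soft partition $\rho(X)\in[0,1]$ draws an environment $U\sim\mathrm{Bernoulli}(\rho(X))$. This environment is independent of $Y$ exactly when $\rho-\mathbb E\rho$ belongs to
$$\mathcal H=\{h\text{ bounded}:\ \mathbb E[h(X)\mid Y]=0\}.$$
The usual test $Y\perp U\mid\Phi(X)$ is always passed by $\Phi(X)=X$, so we need a different one.

**Definition 1.** A feature $g\in L^2(P_X)$ is *neutral* if
$$\mathbb E[g(X)h(X)\mid Y]=0\quad\text{for every }h\in\mathcal H. \tag{1}$$
We denote the space of neutral features by $\mathcal B$.

Equivalently, $\mathrm{Cov}(g(X),U\mid Y)=0$ for every label-independent partition. The space $\mathcal B$ depends only on the law of $(X,Y)$.

### 3.3. Theoretical Analysis

#### 3.3.1. What Must the Label Provide?

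Let $Q$ be the law of $W$ after the mechanism of each child $c$ is replaced by an independent draw from $\mu_c$. The law of $(W,Y)$ is $\ell_y(w)Q(dw)\nu(dy)$, where
$$\ell_y(w)=p(y\mid x_v)\prod_{c\in C}p(w_c\mid y,w_{\mathrm{pa}(c)\setminus Y}).$$
With $\bar\ell=\int\ell_y\,d\nu$, we have $dP_X=\bar\ell\,dQ$ and $m_y=\ell_y/\bar\ell$. The norms of $L^2(P_X)$ and $L^2(Q)$ are equivalent. Moreover, $\mathbb E[h\mid Y]=0$ if and only if $\mathbb E_Q[h\ell_y]=0$ for almost every $y$.

Put $J=\{0\}\cup C$. We use the following terms.

- A *factor at $0$* is a bounded function of $x_v$.
- A *factor at $c\in C$* is a bounded function of $(w_c,w_{\mathrm{pa}(c)\setminus Y})$ whose integral against $\mu_c(dw_c)$ is a constant, called its *mass*.
- A *virtual class* is a product $\ell=\prod_{j\in J}e_j$ of one factor at each $j$. It is *null* if some child factor has mass zero.

Every $\ell_y$ is a virtual class. Our first condition says that the actual classes span all the classes that the graph permits.

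**Condition 1 (Label Completeness).** If $h\in L^2(Q)$ and $\mathbb E_Q[h\ell_y]=0$ for almost every $y$, then $\mathbb E_Q[h\ell]=0$ for every virtual class $\ell$.

Equivalently, every virtual class is an $L^2(Q)$ limit of mixtures $\int\omega(y)\ell_y\,d\nu$ with $\omega\in L^2(\nu)$.

**Condition 2 (Outside Influence).** Every child of $Y$ has a parent outside $X_v\cup\{Y\}$.

That parent may depend on $Y$. No node of the graph has to be label-independent.

#### 3.3.2. How the Direct Causes Are Identified

Order the nodes with $(X_v,X_z)$ first and the descendants afterwards, in topological order. An *innovation* is a bounded function $h$ of one of two kinds:

- a function of $(X_v,X_z)$ with $\mathbb E_Q[h\mid X_v]=0$;
- a function of the nodes up to a descendant $i\notin C$, with zero $Q$-mean given the nodes before $i$.

A child is *later* than $h$ if it comes after these nodes.

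**Lemma 1.** (a) $\mathbb E_Q[h\ell]=0$ for every innovation $h$ and virtual class $\ell$. In particular, innovations belong to $\mathcal H$.

(b) $L^2(Q)$ is the closed span of the bounded functions of $X_v$, the null virtual classes, and the products $h\ell$ of an innovation and a virtual class.

*Proof.* (a) Integrate out the nodes after $h$ in reverse order. Each child contributes its mass, and each other node contributes one. The remaining factors depend only on variables given which $h$ has mean zero.

(b) We show that the functions
$$a(x_v)\prod_{c\in C}b_c(w_c)\qquad\text{and}\qquad h\prod_{c\text{ later than }h}b_c(w_c),$$
with $a,b_c$ bounded and $h$ an innovation, have dense span. Add the descendants one at a time.

A bounded function of $(X_v,X_z)$ is a function of $X_v$ plus an innovation. A new child is independent of the earlier nodes under $Q$, so multiplying the earlier spanning set by functions $b_c$ gives a spanning set. At any other new node, a bounded function is an innovation plus a function of earlier nodes. This completes the induction.

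Finally, in products of the first kind, split each $b_c$ into its mean and a function of mass zero. ∎

The next lemma is where Condition 2 enters.

**Lemma 2 (Factorization).** Under Condition 2, there is a fixed list of at most $2d$ innovations $h_i$ such that every null virtual class can be written as $\ell=\sum_i h_i\phi_i$. Each $\phi_i$ is a sum of at most $2^d$ virtual classes.

*Proof.* Let $\chi_i$ be the affine function of $w_i$ with mean $0$ and variance $1$ under $\mu_i$. Suppose $e_c$ has mass zero, and let $i\notin X_v\cup\{Y\}$ be a parent of $c$. Then $\chi_ie_c$ is again a factor at $c$.

*Case 1: $i\notin C$.* Let $\mathcal F$ be generated by $X_v$ if $i\in X_z$, and by the nodes before $i$ otherwise. Assumption 1 gives $\mathrm{Var}_Q(\chi_i\mid\mathcal F)\ge L^{-2d}$. Hence
$$h=\frac{\chi_i-\mathbb E_Q[\chi_i\mid\mathcal F]}{\mathrm{Var}_Q(\chi_i\mid\mathcal F)},\qquad h'=1-\chi_i h$$
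are innovations that depend only on the choice of $i$. They satisfy $\ell=h'\ell+h\cdot(\chi_i\ell)$.

*Case 2: $i\in C$.* If $e_i$ has mass $a$, then
$$e_ie_c=(e_i-a\chi_i^2)\,e_c+(a\chi_i)(\chi_ie_c).$$
This writes $\ell$ as a sum of two virtual classes whose factors at $i$ have mass zero. Since $i$ precedes $c$, the recursion reaches Case 1 in fewer than $d$ steps. ∎

The construction uses only boundedly many products with affine functions. It therefore preserves bounds on the $C^r$ norms of the factors, up to constants.

**Theorem 1 (Identifiability).** Suppose Assumption 1 and Condition 1 hold.

(a) Every measurable $u(X)$ that is independent of $Y$ is independent of $(Y,X_v)$. In particular, $Y\perp u(X)\mid X_v$.

(b) If Condition 2 also holds, then
$$\boxed{\ \mathcal B=L^2(\sigma(X_v))\ }$$
and $f_y$ is the orthogonal projection of $m_y$ onto $\mathcal B$ in $L^2(P_X)$.

*Proof.* Let $h\in\mathcal H$ and let $a(x_v)$ be bounded. Since $a\ell_y$ is a virtual class, Condition 1 gives $\mathbb E[ah\mid Y]=0$. Thus $\mathbb E[h\mid X_v,Y]=0$, and $L^2(\sigma(X_v))\subseteq\mathcal B$. Taking $h=\mathbf 1\{u(X)\in E\}-P(u(X)\in E)$ proves (a).

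Conversely, let $g\in\mathcal B$ and put $g_0=g-\mathbb E_Q[g\mid X_v]$, which is also neutral. For every innovation $h$, Lemma 1(a) and (1) give $\mathbb E[g_0h\mid Y]=0$. Applying Condition 1 to $g_0h$ yields
$$\mathbb E_Q[g_0h\ell]=0\quad\text{for every virtual class }\ell. \tag{2}$$
By Lemma 2, $g_0$ is orthogonal in $L^2(Q)$ to every null virtual class. It is orthogonal to functions of $X_v$ by construction. Lemma 1(b) gives $g_0=0$. ∎

Consequently, if two models satisfy these hypotheses and induce the same law of $(X,Y)$, their direct causes are measurable functions of each other. The models may have different graphs, mixing maps and numbers of latent variables.

In pooled data, the environment variable may be hidden and visible only through a proxy. This case is also covered (Appendix C).

**Corollary 1 (Hidden Environments).** Suppose $X$ injectively encodes only $X_v$, $X_s$ and a part $X_z^o$ of $X_z$. Suppose that, among the descendants of $Y$, only children have hidden parents. Assume Assumption 1 and Condition 1 for the full model, and that each child has either

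- an observed parent outside $X_v\cup\{Y\}$, or
- a bounded function $\chi$ of its hidden parents with $\mathrm{Var}(\mathbb E[\chi\mid X_v,X_z^o]\mid X_v)>0$ almost surely.

Then $\mathcal B=L^2(\sigma(X_v))$.

#### 3.3.3. When Is the Label Complete?

Condition 1 asks a one-parameter family to span a space of functions of many variables. We show that this is nevertheless typical.

Start from any model satisfying Assumption 1. Write $\theta^0_j(y,\cdot)$, $j\in J$, for the factors of $\ell_y$, and assume that their $C^r$ norms on the unit cube are at most $L$. Their dependence on $y$, the other mechanisms and $q$ need only be measurable.

For each $j$, let $\psi$ range over the real Fourier modes of period two in the arguments of that factor. Let $|\psi|$ be the maximum norm of its integer frequency. Put $\psi^\circ=\psi$ for $j=0$, and $\psi^\circ=\psi-\int\psi\,d\mu_j$ for $j\in C$. With independent uniform signs $\zeta_\psi$, define
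$$\xi_j=\sum_\psi(1+|\psi|)^{-r-d-1}\zeta_\psi\psi^\circ .$$
Its $C^r$ norm has a deterministic bound. We perturb the model with independent copies of these fields.

- **$k$ classes.** Let $\nu$ be uniform on $\{1,\dots,k\}$, set $\kappa=0$, and put
$$\theta_j(y)=\theta_j^0(y)+\sigma\xi_j^{(y)}.$$
- **Real label.** Let $\nu$ be uniform on $[0,1]$ and fix any $\kappa>0$. Take a smooth bump $0\le\varphi\le1$ supported in $[0,1]$ and equal to one on $[1/4,3/4]$. Put
$$\theta_j(y)=\theta^0_j(y)+\sigma\sum_{l\ge0}2^{-\kappa l}\sum_{i=0}^{2^l-1}\varphi(2^ly-i)\,\xi_j^{(l,i)}.$$
A larger $\kappa$ makes the perturbation smoother in $y$.

Here $\sigma\in(0,1]$ is any number small enough that the perturbations never exceed $1/(2L)$. The new child densities are $\theta_c$. The new label density is $\theta_0/Z$, where $Z(x_v)=\int\theta_0(y,x_v)\,d\nu$. The graph and $Q$ are unchanged, and Assumption 1 holds with constant $4L^2$.

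Set
$$\bar r=r-d,\qquad \eta=(1+\kappa)(d+1)^2,\qquad\gamma=1-\eta/\bar r,$$
and assume $\bar r>\eta$. Let $\lambda_0=k^{-2\bar r/(d+1)}$ for $k$ classes and $\lambda_0=0$ for a real label. Let $\mathcal V$ be the set of virtual classes whose factors all have $C^r$ norm at most one.

Throughout, $K$ denotes constants depending only on $d,r,\kappa,L,\sigma$, the variances of the $\mu_j$, and the confidence parameter $\delta$.

**Theorem 2 (Stable Completeness).** With probability at least $1-\delta$, the perturbed model has the following property. For every $\ell\in\mathcal V$ and every $\lambda\in(0,1]$ with $\lambda\ge\lambda_0$,
$$\min_{\omega\in L^2(\nu)}\ \Big\|\ell-\int\omega(y)\ell_y\,d\nu\Big\|_{L^2(Q)}^2+\lambda\|\omega\|^2\ \le\ K\lambda^\gamma. \tag{3}$$
For a real label, Condition 1 holds almost surely.

The proof is in Appendix A. Completeness also holds under a standard prior on mechanisms (Appendix C).

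**Proposition 1.** Let $\nu$ be uniform on $[0,1]$. Suppose the unnormalized log-densities of $Y$ and its children are independent centered Gaussian processes, with squared-exponential kernels in all their arguments. Then Condition 1 holds almost surely.

### 3.4. Algorithm

Let $\hat m$ be any trained predictor with values in $[0,B]$, and let
$$\epsilon^2=\int\mathbb E(\hat m_y(X)-m_y(X))^2\,d\nu.$$
This is its excess risk under the quadratic score. Take unlabeled i.i.d. points $X_1,\dots,X_n$, independent of $\hat m$. We identify functions with their vectors of values at these points, and write $\langle a,b\rangle_n=a^\top b/n$.

**Algorithm 1.** Given $\lambda,\tau>0$:

1. Form $G_{ii'}=\int\hat m_y(X_i)\hat m_y(X_{i'})\,d\nu$.
2. Form $A=G\circ\big(I+G/(n\lambda)\big)^{-1}$, where $\circ$ is the entrywise product.
3. Return $\hat f_y=(I+\tau A)^{-1}\hat m_y$.

To interpret $A$, let $\hat Th(y)=\langle h,\hat m_y\rangle_n$, which measures how far $h$ is from $\mathcal H$. Since $\hat T^*\hat T=G/n$, identity (6) in the Appendix gives
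$$\langle g,Ag\rangle_n=\int\sup_{h\neq0}\frac{\langle gh,\hat m_y\rangle_n^2}{\|h\|_n^2+\|\hat Th\|^2/\lambda}\,d\nu(y). \tag{4}$$
The output minimizes $\|g-\hat m_y\|_n^2+\tau\langle g,Ag\rangle_n$. As in TIVA, an adversary searches over nearly label-independent partitions. Here both players are unrestricted, and the game has a closed-form solution.

Define $\mathrm{Err}=\mathbb E\int\|\hat f_y-f_y\|_n^2\,d\nu$, with expectation over the unlabeled points.

**Theorem 3 (Learning the Causal Predictor).** Suppose Assumption 1 and Condition 2 hold.

(a) Under Condition 1, there are functions $\alpha,\beta$ that depend only on the latent model, with $\alpha(\lambda)\to0$ as $\lambda\to0$ and $\beta(\tau)\to0$ as $\tau\to\infty$, such that
$$\mathrm{Err}\le12\big(\beta(\tau)+\tau\alpha(\lambda)+B^2\tau\lambda\big) \tag{5}$$
whenever $\epsilon^2+B^2/n\le\lambda\le1/\tau\le1$.

(b) In either perturbed model, suppose the event of Theorem 2 holds. If $\epsilon^2+B^2/n+\lambda_0\le\lambda\le1$ and $\tau=\lambda^{-\gamma/(1+\gamma)}$, then
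$$\mathrm{Err}\le K\lambda^{\gamma^2/(1+\gamma)}.$$

The proof is in Appendix B. The exponent tends to $1/2$ as $r$ grows. Part (b) does not assume Condition 1, and its only dependence on the number of classes, apart from $\epsilon$, is through $\lambda_0$.

**Remark 1 (Test environments).** To predict at a new point $x$, run the algorithm on $X_1,\dots,X_{n-1},x$ and read the last coordinate. By symmetry, the expected error for $x\sim P_X$ is Err. In any environment with $dP'_X/dP_X\le\Gamma$, the expected squared distance from the causal predictor is at most $\Gamma\cdot\mathrm{Err}$.

## 4. Examples and Counterexamples

### 4.1. Binary Features

Consider $X_v\to Y\to X_s\leftarrow X_z$ with three binary features, whose eight states are relabeled arbitrarily. The virtual classes span a space of dimension $2\cdot3=6$. Condition 1 therefore holds as soon as six class-conditional distributions are linearly independent.

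In that case $\mathcal H=\{a(X_v)(X_z-\mathbb EX_z)\}$. Multiplication by $g$ preserves this space exactly when $g$ is a function of $X_v$.

### 4.2. The Graphical Condition Cannot Be Dropped

**Proposition 2.** Suppose Assumption 1 and Condition 1 hold, but a child $c$ violates Condition 2. Then another model satisfying Assumption 1 and Condition 1 has the same law of $(X,Y)$ and has direct causes $(X_v,W_c)$.

*Proof.* Rewrite $p(y\mid x_v)p(w_c\mid y,x_v)$ as $p(w_c\mid x_v)p(y\mid x_v,w_c)$ and keep all other mechanisms. The new graph is acyclic and its densities are bounded above and below. We have $dQ'=p(w_c\mid x_v)\,dQ$ and $\ell'_y\,dQ'=\ell_y\,dQ$.

If $\mathbb E[h\mid Y]=0$, Condition 1 makes $h$ orthogonal in $L^2(Q)$ to every $a(x_v)b(w_c)\prod_{c'\in C\setminus c}e_{c'}$. By density, $a(x_v)b(w_c)$ may be replaced by any bounded function of $(x_v,w_c)$. This is Condition 1 for the new model. ∎

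### 4.3. Finitely Many Classes Do Not Give Exact Identification

**Proposition 3.** Take any model $X_v\to Y\to X_s\leftarrow X_z$ with three latent nodes that satisfies Assumption 1. Suppose $Y$ takes finitely many values and $X_v$ has Lebesgue reference measure. Then another model with the same graph, also satisfying Assumption 1, has the same law of $(X,Y)$ and has a recoding of $(X_s,X_z)$ as its direct cause.

*Proof.* Lyapunov's theorem states that a finite-dimensional atomless vector measure has convex range. Hence there is a Borel set $E$ of Lebesgue measure $1/2$ with $P(X_v\in E\mid Y=y)=1/2$ for every $y$.

Put $X_z'=\mathbf 1_E(X_v)$. Let $X_s'$ be twice the Lebesgue measure of the part of $[0,X_v]$ that lies in the same half, $E$ or $E^c$, as $X_v$. Up to null sets, this is a bijection taking Lebesgue measure to the uniform law on $\{0,1\}\times[0,1]$. Let $X'_v$ be a Borel encoding of $(X_s,X_z)$ in $[0,1]$, with the image reference measure.

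Since $X_v\perp(X_s,X_z)\mid Y$ and $X_z'\perp Y$, the joint density is
$$p(x'_v)\,p(y\mid x'_v)\,p(x'_z)\,p(x'_s\mid y,x'_z).$$
All four factors are bounded above and below. ∎

Both models satisfy Condition 2 and contain a label-independent node, yet they exchange the causal and spurious features. The smoothness and randomness in Theorem 3(b) are what distinguish them as $k$ grows.

## 5. Conclusion and Discussion

Label-independent variables can identify the direct causes of a label from one entangled distribution. Variation across label values supplies the information usually sought from variation across environments. In the smoothed model, the causal predictor can be extracted from ERM outputs by linear algebra.

The results assume densities bounded above and below, and that $X$ determines the direct causes and descendants of $Y$. Condition 1 is typical in the senses proved here, but structured mechanisms can violate it. The rates need smoothness of order $d^2$, their constants grow rapidly with $d$, and we do not claim that they are optimal. We have not evaluated the algorithm empirically.

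## A. Proof of Theorem 2

We use three standard facts.

**Ridge duality.** For a bounded operator $T$ between Hilbert spaces,
$$|\phi|_\lambda^2:=\min_\omega\big\{\|\phi-T^*\omega\|^2+\lambda\|\omega\|^2\big\}=\langle\phi,(I+T^*T/\lambda)^{-1}\phi\rangle=\sup_{h\ne0}\frac{\langle\phi,h\rangle^2}{\|h\|^2+\|Th\|^2/\lambda}. \tag{6}$$

**Fourier expansion.** A $C^r$ function $e$ on a unit cube of dimension at most $d$ has a $2$-periodic extension of comparable norm. Parseval's identity and Cauchy–Schwarz give $e=\sum t_\psi\psi$ with
$$\sum(1+|\psi|)^{2r}t_\psi^2\le K\|e\|_{C^r}^2,\qquad \sum|t_\psi|\le K\|e\|_{C^r},\qquad\sum_{|\psi|>M}|t_\psi|\le KM^{-\bar r}\|e\|_{C^r}. \tag{7}$$
If $e$ is a child factor of mass zero, then also $e=\sum t_\psi\psi^\circ$.

**Bonami's lemma** (O'Donnell, 2014, Chapter 9). A polynomial $\Pi$ of degree at most $D$ in independent uniform signs satisfies $\mathbb E\Pi^4\le9^D(\mathbb E\Pi^2)^2$. The bound passes to uniform limits.

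For $h\in L^2(Q)$, put
$$N(h)=\sup_{\ell\in\mathcal V}|\mathbb E_Q[h\ell]|,\qquad\Lambda_h(y)=\mathbb E_Q\Big[h\prod_{j\in J}\theta_j(y)\Big].$$
We bound $N(h)$ in terms of $\|\Lambda_h\|_{L^2(\nu)}$, first for one $h$ and then for all $h$. In Steps 1–3, $\|h\|\le1$ and $M\ge1$ is an integer. The symbol $\mathbb E_\zeta$ denotes expectation over the signs.

**Step 1: one label value.** Let $\theta_j=b_j+s\xi_j$, where $0<s\le1$ and the $b_j$ are fixed factors with $\|b_j\|_{C^r}\le K$ and child masses one. Put $\Pi=\mathbb E_Q[h\prod_j\theta_j]$. We claim that
$$N(h)\le KM^{-\bar r}+K(M^{d+1}/s)^{d+1}(\mathbb E_\zeta\Pi^2)^{1/2}. \tag{8}$$

Take $\ell=\prod e_j\in\mathcal V$. Let $a_c$ be the mass of $e_c$, and let $a_0=0$. Expand $e_j-a_jb_j=\sum t_{j,\psi}\psi^\circ$ by (7), and define random weights
$$\Omega_j=a_j+s^{-1}\sum_{|\psi|\le M}(1+|\psi|)^{r+d+1}t_{j,\psi}\zeta_{j,\psi}.$$
Then $\mathbb E_\zeta\Omega_j^2\le KM^{2(d+1)}/s^2$. Moreover,
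$$\mathbb E_\zeta[\Omega_j\theta_j]=a_jb_j+\sum_{|\psi|\le M}t_{j,\psi}\psi^\circ$$
is uniformly within $KM^{-\bar r}$ of $e_j$. By independence across $j$, $\mathbb E_\zeta[\Pi\prod_j\Omega_j]$ is within $KM^{-\bar r}$ of $\mathbb E_Q[h\ell]$. Cauchy–Schwarz and $|J|\le d+1$ give (8).

**Step 2: many label values.** Let $K_0\ge1$ be a constant, fixed in Step 3. We choose cells in the label space.

- For classes, assume $k\ge K_0M^{d+1}$. The cells are the classes, and $s=\sigma$.
- For a real label, choose $l$ with $K_0M^{d+1}\le2^l<2K_0M^{d+1}$ and condition on all other levels. The cells are the middle halves of the dyadic intervals of level $l$, and $s=\sigma2^{-\kappa l}$.

In both cases there are $k'\ge K_0M^{d+1}$ disjoint cells, each of measure at least $1/(2k')$. On cell $i$, we have $\theta_j(y)=b_j(y)+s\xi_j^{(i)}$ as in Step 1, with independent fields on different cells. Also $(M^{d+1}/s)^{d+1}\le KM^\eta$.

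Fix $h$, and let $\Xi_i$ be the average of $\Lambda_h(y)^2$ over cell $i$. Each $\Lambda_h(y)$ has degree at most $d+1$ in the signs. Bonami's lemma and Minkowski's inequality give $\mathbb E_\zeta\Xi_i^2\le9^{d+1}(\mathbb E_\zeta\Xi_i)^2$. By the Paley–Zygmund inequality,
$$\Pr(\Xi_i\ge\tfrac12\mathbb E_\zeta\Xi_i)\ge c_0:=9^{-d-1}/4.$$

By Chernoff's bound, at least $c_0k'/2$ cells have this property, except with probability $e^{-c_0k'/8}$. In that case $\|\Lambda_h\|^2\ge(c_0/8)\min_i\mathbb E_\zeta\Xi_i$. Since (8) applies at every point of every cell, we obtain
$$N(h)\le KM^\eta\big(\|\Lambda_h\|+M^{-\bar r}\big). \tag{9}$$

**Step 3: all functions $h$.** Consider the coordinates $\mathbb E_Q[h\psi]\in[-1,1]$, where $\psi$ ranges over the modes in all $d$ variables with $|\psi|\le M$. Choose a deterministic subset of the unit ball that approximates every such coordinate vector within $M^{-\bar r}$ in maximum norm. Its log-cardinality can be taken at most
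$$(2M+1)^d\log(3M^{\bar r})\le K_1M^{d+1},$$
where $K_1$ depends only on $d$ and $r$.

If $h'$ approximates $h$ in this way, (7) gives $|\mathbb E_Q[(h-h')\phi]|\le KM^{-\bar r}\|\phi\|_{C^r}$ for all $\phi\in C^r$. Thus replacing $h$ by $h'$ changes $N(h)$ and $\|\Lambda_h\|$ by at most $KM^{-\bar r}$, for every realization of the signs.

Take $K_0=8(K_1+1)/c_0$. A union bound shows that (9), with a larger $K$, holds on the whole unit ball except with probability $e^{-M^{d+1}}$.

**Step 4: all scales.** Choose $M_0\ge1$ with $\sum_{M\ge M_0}e^{-M}\le\delta$. With probability at least $1-\delta$, Step 3 applies to every $M\ge M_0$, subject to $K_0M^{d+1}\le k$ in the case of classes.

Given $\lambda$, put $M=\lfloor K_0^{-1/(d+1)}\lambda^{-1/(2\bar r)}\rfloor$. The restriction involving $k$ follows from $\lambda\ge\lambda_0$. If $M\ge M_0$, then (9) and homogeneity give
$$N(h)^2\le K\lambda^\gamma\big(\|h\|^2+\|\Lambda_h\|^2/\lambda\big)\quad\text{for all }h\in L^2(Q).$$
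If $M<M_0$, then $\lambda$ is bounded below, and the same inequality follows from $N(h)\le\|h\|$.

By (6), this is (3) with $Z\ell_y$ in place of $\ell_y$. The function $Z$ is bounded below and has bounded $C^r$ norm. Applying the result to $Z\ell/K\in\mathcal V$ and dividing by $Z$ proves (3).

For a real label, let $\lambda\to0$ and then $\delta\to0$. Almost surely, all virtual classes with smooth factors lie in the closure of the mixtures. Every factor is a bounded almost-everywhere limit of smooth functions under $\bigotimes\mu_j$. For a child factor, subtract each approximant's $\mu_c$-integral and add the required mass, so that the approximants are factors too. Dominated convergence gives Condition 1. ∎

## B. Proof of Theorem 3

Norms of functions of $X$ are now taken in $L^2(P_X)$. Let $Th(y)=\mathbb E[hm_y]$, so that $T^*\omega=\int\omega(y)m_y\,d\nu$, and define $|\cdot|_\lambda$ by (6).

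Consider families $\mathbf h=(h_y)$ given by finite sums $h_y=\sum_i\omega_i(y)h_i$, with $h_i\in\mathcal H$ and $\omega_i\in L^2(\nu)$. Put
$$S\mathbf h=\int h_ym_y\,d\nu=\sum_ih_i\,T^*\omega_i,\qquad\|\mathbf h\|_*^2=\sup_x\int h_y(x)^2\,d\nu.$$
For each label $t$, define
$$\alpha_t(\lambda)=\int|f_tm_y|_\lambda^2\,d\nu(y),\qquad\beta_t(\tau)=\inf_{\mathbf h}\Big\{\|m_t-f_t-S\mathbf h\|^2+\|\mathbf h\|_*^2/\tau\Big\}.$$
Let $\alpha,\beta$ be their integrals over $t$, and write $\epsilon_y=\|\hat m_y-m_y\|$.

**Step 1: inequality (5).** This step uses neither condition. By (4), $A$ is positive semidefinite. Let $R=(I+\tau A)^{-1}$. Fix $\mathbf h$, and put $\hat S\mathbf h=\int h_y\hat m_y\,d\nu$ and $\Delta=\hat m_t-f_t-\hat S\mathbf h$. Then
$$\hat f_t-f_t=-\tau RAf_t+R\hat S\mathbf h+R\Delta. \tag{10}$$
We bound the three terms, using $a/(1+\tau a)^2\le1/(4\tau)$ for $a\ge0$.

*First term.* We have $\|\tau RAf_t\|_n^2\le\frac\tau4\langle f_t,Af_t\rangle_n$. Write (4) in the minimum form of (6), and for each $y$ insert the population minimizer $\omega$ for $f_tm_y$. By Cauchy–Schwarz,
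$$\mathbb E\|f_t\hat m_y-\hat T^*\omega\|_n^2\le3\big(\|f_tm_y-T^*\omega\|^2+B^2\epsilon_y^2+\epsilon^2\|\omega\|^2\big).$$
Add $\lambda\|\omega\|^2$, use $\epsilon^2\le\lambda$, and integrate over $y$. This gives
$$\mathbb E\|\tau RAf_t\|_n^2\le\tau\alpha_t+\tfrac34B^2\tau\lambda.$$

*Second term.* For every vector $g$, (4) and Cauchy–Schwarz give
$$\langle g,\hat S\mathbf h\rangle_n^2\le\langle g,Ag\rangle_n\int\big(\|h_y\|_n^2+\|\hat Th_y\|^2/\lambda\big)\,d\nu.$$
Take $g=Ru$ and maximize over $\|u\|_n\le1$, using $\langle Ru,ARu\rangle_n\le1/(4\tau)$. Since $Th_y=0$, a bias–variance decomposition gives
$$\mathbb E\|\hat Th_y\|^2\le(\epsilon^2+B^2/n)\|h_y\|^2\le\lambda\|h_y\|^2.$$
Hence $\mathbb E\|R\hat S\mathbf h\|_n^2\le\|\mathbf h\|_*^2/(2\tau)$.

*Third term.* Write $\Delta=(\hat m_t-m_t)+(m_t-f_t-S\mathbf h)+(S-\hat S)\mathbf h$. Since $R$ is a contraction,
$$\mathbb E\|R\Delta\|_n^2\le3\big(\epsilon_t^2+\|m_t-f_t-S\mathbf h\|^2+\epsilon^2\|\mathbf h\|_*^2\big).$$

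Combine the three bounds in (10), use $\epsilon^2\le1/\tau$, and optimize over $\mathbf h$:
$$\mathbb E\|\hat f_t-f_t\|_n^2\le3\tau\alpha_t+\tfrac94B^2\tau\lambda+9\epsilon_t^2+\tfrac{21}2\beta_t.$$
Integrating over $t$ and using $\epsilon^2\le B^2\tau\lambda$ proves (5).

**Step 2: part (a).** The function $f_t\ell_y$ is a virtual class. By Condition 1, $f_tm_y=f_t\ell_y/\bar\ell$ lies in the closure of the range of $T^*$. Thus $|f_tm_y|_\lambda\to0$.

The orthogonal complement of the functions $h\,T^*\omega$ is exactly $\mathcal B$. By Theorem 1, $m_t-f_t\perp\mathcal B$. Hence $m_t-f_t$ is a limit of functions $S\mathbf h$, and $\beta_t(\tau)\to0$. Dominated convergence gives both limits in (a).

**Step 3: part (b).** Dividing (3) by $\bar\ell$ gives
$$|\phi/\bar\ell|_{\lambda'}^2\le K(\lambda')^\gamma\qquad(\lambda\le\lambda'\le1) \tag{11}$$
for $\phi\in\mathcal V$. Since $|\cdot|_{\lambda'}$ is a continuous norm, (11) extends to the closed convex hull of $\mathcal V$. The factors of $f_t\ell_y$ have bounded $C^r$ norms, so $\alpha(\lambda)\le K\lambda^\gamma$.

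Next, $\int f_y\,d\nu=1$ implies
$$\bar\ell\,(m_t-f_t)=\int f_tf_y\Big(\prod_{c\in C}\theta_c(t)-\prod_{c\in C}\theta_c(y)\Big)\,d\nu(y).$$
Telescope the difference of products. Each term contains a factor $\theta_c(t)-\theta_c(y)$ of mass zero, so it is a null virtual class with factors of bounded $C^r$ norm.

Lemma 2 therefore gives $m_t-f_t=\sum_ih_i\phi_i/\bar\ell$, with at most $2d$ terms. Here $h_i\in\mathcal H$, $|h_i|\le K$, and $\phi_i/K$ lies in the closed convex hull of $\mathcal V$.

Choose $\omega_i$ attaining $|\phi_i/\bar\ell|_{1/\tau}$, and put $h_y=\sum_i\omega_i(y)h_i$. By (11), $\beta_t(\tau)\le K\tau^{-\gamma}$. Thus (5) gives $\mathrm{Err}\le K(\tau^{-\gamma}+\tau\lambda^\gamma)$, and the choice of $\tau$ proves (b). ∎

## C. Remaining Proofs

**Proof of Corollary 1.** The inclusion $L^2(\sigma(X_v))\subseteq\mathcal B$ is proved as before. Under $Q$, the descendants are independent of the hidden nodes given $(X_v,X_z^o)$. Lemma 1 therefore applies to the observed variables, whose innovations are also innovations of the full model.

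Define $g_0$ as in Theorem 1. Equation (2) holds for observed innovations and all virtual classes. It remains to show that $\mathbb E_Q[g_0\ell]=0$ for null virtual classes $\ell$ involving only observed variables.

Run the recursion of Lemma 2 using observed parents. It either finishes as before or reaches a factor of mass zero at a child with a function $\chi$ as in the statement. In the latter case, put
$$\tilde\chi=\mathbb E[\chi\mid X_v,X_z^o]=\mathbb E_Q[\chi\mid X],\qquad v=\mathrm{Var}(\tilde\chi\mid X_v),\qquad E=\{v>a\},$$
for $a>0$. The functions
$$h=\mathbf 1_E\,\frac{\tilde\chi-\mathbb E[\tilde\chi\mid X_v]}{v},\qquad h'=\mathbf 1_E-\tilde\chi h$$
are observed innovations, and $\chi\ell$ is a virtual class. By (2),
$$\mathbb E_Q[g_0\mathbf 1_E\ell]=\mathbb E_Q[g_0h'\ell]+\mathbb E_Q[g_0h\chi\ell]=0.$$
Let $a\to0$. ∎

**Proof of Proposition 1.** Extend the processes $F_j(y,\cdot)$ to $y\in\mathbb R$. Define $\ell_y$ by the same formula, keeping the label's normalizer over $[0,1]$. Sample paths for the squared-exponential kernel are almost surely entire. Hence $y\mapsto\mathbb E_Q[h\ell_y]$ is real analytic on $\mathbb R$, simultaneously for all $h\in L^2(Q)$.

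The slices $(F_j(i,\cdot))_{j\in J}$, $i\in\mathbb N$, form a stationary Gaussian sequence whose covariances tend to zero, so the sequence is ergodic. Its marginal law has full support in the product of the spaces of continuous functions, because the kernel's reproducing kernel Hilbert space is dense. The slices are therefore almost surely dense.

On these events, suppose $\mathbb E_Q[h\ell_y]$ vanishes almost everywhere on $[0,1]$. By analyticity, it vanishes at every integer. By density, $h$ is orthogonal to every virtual class with continuous positive factors and unit child masses. Every continuous factor is a linear combination of two such factors. Multilinearity and the approximation at the end of Appendix A give Condition 1. ∎
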